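# A Short Convergence Proof for Convex ALADIN

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the global convergence theorem of Houska, Kouzoupis, Jiang, and Diehl for derivative-free ALADIN. The objective functions are closed, proper, and convex, primal and dual solutions exist with no duality gap, and the scaling matrices are constant and positive definite. Under these assumptions the decoupled iterates approach the set of stationary points from any initial guess, and they converge to the minimizer if the objectives are strictly convex. The proof observes that the values of the Lyapunov function before and after an iteration are the squared norms of the sum and the difference of the same two vectors. It also covers scaling matrices whose relative changes are summable.

## 1 Introduction

Distributed methods for convex optimization, such as the alternating direction method of multipliers (ADMM), are commonly analyzed by finding a quadratic function of the primal and dual errors that decreases along the iterates [1]. The Augmented Lagrangian based Alternating Direction Inexact Newton method (ALADIN), which alternates between decoupled subproblems and a coupled quadratic program (QP), was introduced in [10] for non-convex problems. Houska, Kouzoupis, Jiang, and Diehl [12] found such a Lyapunov function for a derivative-free variant and concluded that this variant converges on convex problems without a line search. A tutorial on the method can be found in [11].

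The proof in [12] solves the coupled QP for the new iterates, compares two auxiliary minimization problems, and rearranges the resulting cross terms into a difference of Lyapunov values. For objectives that are merely convex, it also uses a multiplier in the relative interior of the dual solution set and a growth function for the Lagrangian. The descent inequality has been reused for smart grid problems in [13]. Du and Wang [7] follow the same pattern for consensus problems with strictly convex objectives, and the 2026 paper [8] refers to their proof. Another recent analysis [9] concerns a different consensus variant with a sufficient-decrease test.

A second line of related work concerns Peaceman–Rachford splitting, to which ALADIN with constant matrices reduces (Section 2.2). Its analysis for monotone operators goes back to Lions and Mercier [14]; see [4] for a survey. There are convergence theorems for its proximal iterates under uniform convexity [2] and for averaged iterates in the general convex case [3], as well as estimates for function values [6]. The theorem of [12] concerns the iterates themselves and assumes no strict convexity. The goal of this paper is to prove it directly from the two optimality conditions that define an iteration.

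### 1.1 Contribution

Section 2 states the algorithm and its optimality conditions. Section 3 proves Theorem 1, Theorem 2, and Corollary 1 of [12] under their original hypotheses; the three results keep their numbers here. The proof does not solve the QP and needs neither a growth function nor a relative interior, and the strictly convex case requires no separate argument. Apart from basic optimality conditions of convex analysis [15], no outside result is used. Section 4 extends the proof to matrix updates with summable relative changes.

The algorithm, the three results, and the functions $\mathcal L$ and $G$ below come from [12]. Writing a monotonicity product as a difference of two squared norms is the classical device of [14]. For smooth, strongly convex consensus problems, an exact formula for the decrease of $\mathcal L$ appears in [7, Eq. (28)], where it is obtained by the longer calculation described above. The contribution of this paper is the shorter derivation and the direct treatment of the merely convex case.

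### 1.2 Notation

For a symmetric matrix $\Sigma\succeq0$ we write $\|u\|_\Sigma^2=u^{\mathsf T}\Sigma u$, and $\partial c$ denotes the subdifferential of a convex function $c$. As in [12], $c$ is strongly convex with parameter $\Sigma\succeq 0$ if

$$c(tu+(1-t)v)\le t\,c(u)+(1-t)\,c(v)-\tfrac12t(1-t)\|u-v\|_\Sigma^2$$

for all $u,v$ and all $t\in(0,1)$. If $z\in\partial c(v)$, the left-hand side is at least $c(v)+t\,z^{\mathsf T}(u-v)$. Subtracting $c(v)$, dividing by $t$, and letting $t\to0$ gives

$$c(u)\ge c(v)+z^{\mathsf T}(u-v)+\tfrac12\|u-v\|_\Sigma^2 . \tag{1}$$

Strict convexity is meant in the usual sense, which is implied by the definition used in [12].

## 2 Convex ALADIN

Let functions $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{\infty\}$, matrices $A_i\in\mathbb R^{m\times n_i}$, and a vector $b\in\mathbb R^m$ be given. With $x=(x_1,\dots,x_N)$ and $A=[A_1,\dots,A_N]$, the problem to be solved is

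$$\min_x\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax=b\ \mid\ \lambda . \tag{2}$$

Its Lagrangian is $L(x,\lambda)=f(x)+\lambda^{\mathsf T}(Ax-b)$, and $\Lambda^*$ denotes its set of dual solutions.

**Assumption 1** *The functions $f_i$ are closed, proper, and convex. Problem (2) has a minimizer $x^*$, the set $\Lambda^*$ is nonempty, and there is no duality gap.*

This is the sense in which feasibility and strong duality are used in [12], whose Lyapunov function is built from a primal and a dual solution. Neither solution has to be unique, and $A$ may have any rank. For each $\lambda^*\in\Lambda^*$ we have $L(x^*,\lambda^*)=f(x^*)=\inf_\xi L(\xi,\lambda^*)$, so $x^*$ minimizes $L(\cdot,\lambda^*)$.

---

**Algorithm 1: Derivative-free ALADIN [12], without its stopping test**

**Input:** A point $x$ with $Ax=b$, a multiplier $\lambda\in\mathbb R^m$, and a symmetric matrix $H=\operatorname{diag}(H_1,\dots,H_N)\succ0$.

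**Repeat:**

1. For each $i$, compute
$$y_i=\operatorname*{argmin}_{\xi}\ f_i(\xi)+\lambda^{\mathsf T}A_i\xi+\tfrac12\|\xi-x_i\|_{H_i}^2,\qquad g_i=H_i(x_i-y_i)-A_i^{\mathsf T}\lambda .$$
2. Optionally replace $H$ by another matrix of the same type. (This step is used only in Section 4.)
3. Compute the solution $\Delta y$ and any multiplier $\lambda^+$ of the QP
$$\min_{\Delta y}\ \tfrac12\|\Delta y\|_H^2+g^{\mathsf T}\Delta y\quad\text{s.t.}\quad A(y+\Delta y)=b\ \mid\ \lambda^+ .$$
4. Put $x^+=y+\Delta y$ and replace $(x,\lambda)$ by $(x^+,\lambda^+)$.

---

A superscript $k=0,1,\dots$ indicates the iteration when needed. An infeasible initial $x$ is also admissible: since $x^+$ is always feasible, the analysis then starts one iteration later.

### 2.1 Optimality conditions

The objectives in Step 1 are closed, proper, and strongly convex, so $y$ is well defined. The QP is feasible and strongly convex with affine constraints, so it has a solution and a multiplier. The optimality conditions of the two steps, together with the feasibility of $x$, read

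$$g=H(x-y)-A^{\mathsf T}\lambda\in\partial f(y),\qquad Ax=b, \tag{3}$$

$$g=H(y-x^+)-A^{\mathsf T}\lambda^+,\qquad Ax^+=b. \tag{4}$$

The convergence proof uses nothing else about the algorithm.

### 2.2 Relation to Peaceman–Rachford splitting

This subsection explains the origin of the proof but is not needed to check it. Let $H$ be constant and put $w=x-H^{-1}A^{\mathsf T}\lambda$. By (3), $w=y+H^{-1}g$, so $y$ is the proximal point of $f$ at $w$ in the $H$-metric. By (4),

$$2y-w=x^++H^{-1}A^{\mathsf T}\lambda^+,$$

so $x^+$ is the $H$-orthogonal projection of $2y-w$ onto $\{\xi\mid A\xi=b\}$. The next value of $w$ is $w^+=2x^+-(2y-w)$. Thus one iteration consists of two reflections, which is the Peaceman–Rachford scheme [14].

### 2.3 Tutorial example

Consider the scalar problem with $f=0$ and the constraint $x=0$, and take $H=1$. Equations (3) and (4) give $g=0$, $y=-\lambda$, and $\lambda^+=y$. Hence

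$$y^k=(-1)^{k+1}\lambda^0 .$$

For $\lambda^0\ne0$ the iterates $y^k$ stay away from the only minimizer, $x^*=0$. They do, however, minimize $L(\cdot,\lambda^*)\equiv0$ for the unique dual solution $\lambda^*=0$. This is why the general theorem concerns minimizers of the Lagrangian rather than minimizers of (2).

## 3 Convergence

Fix a minimizer $x^*$ and a dual solution $\lambda^*$. The Lyapunov function of [12] is

$$\mathcal L(x,\lambda)=\|x-x^*\|_H^2+\|\lambda-\lambda^*\|_M^2,\qquad M=AH^{-1}A^{\mathsf T}. \tag{5}$$

Progress is measured by the gap

$$G(\xi)=L(\xi,\lambda^*)-L(x^*,\lambda^*). \tag{6}$$

Under Assumption 1, $G$ is closed, convex, and nonnegative, and $G(x^*)=0$.

**Theorem 1** *Let Assumption 1 hold and let $H\succ0$ be unchanged in the current iteration. Then*

$$\|y-x^*\|_H^2\le\mathcal L(x,\lambda)\qquad\text{and}\qquad \mathcal L(x^+,\lambda^+)\le\mathcal L(x,\lambda)-4G(y). \tag{7}$$

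*If the $f_i$ are strongly convex with parameters $\Sigma_i\succeq0$, and $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$, then also*

$$\mathcal L(x^+,\lambda^+)\le\mathcal L(x,\lambda)-4\|y-x^*\|_\Sigma^2 . \tag{8}$$

*Proof.* Put $e=y-x^*$ and $s=g+A^{\mathsf T}\lambda^*$. Equations (3) and (4) state, respectively, that

$$
\begin{aligned}
He+s&=H(x-x^*)-A^{\mathsf T}(\lambda-\lambda^*),\\
He-s&=H(x^+-x^*)+A^{\mathsf T}(\lambda^+-\lambda^*).
\end{aligned}
$$

Take squared $H^{-1}$-norms. The cross terms on the right vanish because $A(x-x^*)=A(x^+-x^*)=0$, and we obtain

$$\mathcal L(x,\lambda)=\|e\|_H^2+\|s\|_{H^{-1}}^2+2s^{\mathsf T}e, \tag{9}$$

$$\mathcal L(x^+,\lambda^+)=\|e\|_H^2+\|s\|_{H^{-1}}^2-2s^{\mathsf T}e. \tag{10}$$

So $\mathcal L$ decreases by exactly $4s^{\mathsf T}e$. Since $s\in\partial G(y)$ and $G(x^*)=0$, the subgradient inequality gives

$$s^{\mathsf T}e\ge G(y)\ge0, \tag{11}$$

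and both parts of (7) follow. In the strongly convex case, apply (1) to $G$ with $s\in\partial G(y)$ and with $0\in\partial G(x^*)$. This sharpens (11) to $s^{\mathsf T}e\ge G(y)+\frac12\|e\|_\Sigma^2\ge\|e\|_\Sigma^2$, which proves (8). ◇

**Remark 1** *The proofs in [7, 12] express $y$ through the old and new iterates and expand an inner product until the difference of two Lyapunov values appears. Here each Lyapunov value is computed separately, from a single optimality condition. This removes the expansion and also yields the bound on $y$ in (7).* ◇

The set of stationary points in the sense of [12] is

$$\mathbb Y^*=\left\{y\ \middle|\ 0\in\partial f_i(y_i)+A_i^{\mathsf T}\lambda^*\ \text{ for all } i \text{ and all }\lambda^*\in\Lambda^*\right\}=\bigcap_{\lambda^*\in\Lambda^*}\operatorname*{argmin}_\xi L(\xi,\lambda^*).$$

It is closed and contains $x^*$. In [12] the condition is printed as a sum over $i$. It is read blockwise here because the blocks may have different dimensions. Whenever the sum makes sense, the blockwise condition implies the summed one, so the next theorem holds for either reading.

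**Theorem 2** *Let Assumption 1 hold and let $H\succ0$ be constant. Then, for every initial guess, the iterates $y^k$ of Algorithm 1 are bounded and*

$$\min_{z\in\mathbb Y^*}\|y^k-z\|\to0 .$$

*Proof.* Choose any $\lambda^*\in\Lambda^*$. By (7) and $\mathcal L\ge0$,

$$\sup_k\|y^k-x^*\|_H^2\le\mathcal L(x^0,\lambda^0)\qquad\text{and}\qquad 4\sum_{k=0}^\infty G(y^k)\le\mathcal L(x^0,\lambda^0).$$

Hence $(y^k)$ is bounded and $G(y^k)\to0$. As $G$ is closed, every cluster point $\bar y$ satisfies $G(\bar y)\le0$, so it minimizes $L(\cdot,\lambda^*)$. The iterates do not depend on the choice of $\lambda^*$, and therefore $\bar y\in\mathbb Y^*$. Finally, a subsequence staying at a fixed positive distance from $\mathbb Y^*$ would have a cluster point outside $\mathbb Y^*$, which is impossible. ◇

**Corollary 1** *If the assumptions of Theorem 2 hold and the $f_i$ are strictly convex, then $y^k$ converges to the unique minimizer $x^*$ of (2).*

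*Proof.* The strictly convex function $L(\cdot,\lambda^*)$ has only one minimizer, so $\mathbb Y^*=\{x^*\}$. ◇

**Remark 2** *The proof of Theorem 2 in [12] infers from lower semicontinuity that $G(y)\ge\alpha(\operatorname{dist}(y,\mathbb Y^*))$ for a strictly increasing function $\alpha$ with $\alpha(0)=0$. Such a bound need not hold globally. Take $f(u,v)=u^2/v$ on $v\ge1$, with $f=\infty$ elsewhere, and the constraint $v=2$. Then $\Lambda^*=\{0\}$, $G=f$, and $\mathbb Y^*=\{0\}\times[1,\infty)$. The points $(1,v)$, $v\ge 1$, have distance $1$ from $\mathbb Y^*$, although $G(1,v)\to0$ as $v\to\infty$. That step therefore needs boundedness of the iterates, which (7) supplies.* ◇

**Remark 3** *If the $f_i$ in Corollary 1 are continuously differentiable, then $e\to0$ and $s=\nabla G(y)\to0$. By (9), $\mathcal L(x^k,\lambda^k)\to0$. Thus $x^k\to x^*$, and $\lambda^k\to\lambda^*$ if $A$ has full row rank. These are the conclusions of [12, Lemma 1]. That lemma is stated without strict convexity, but its proof uses $y^k\to x^*$, and the example in Section 2.3 shows that some additional hypothesis is needed.* ◇

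## 4 Matrix updates

Since (9) uses only Step 1 and (10) uses only Step 3, the two formulas remain valid when the matrix changes in between. Let $H^k$ be the matrix in Step 1 of iteration $k$, and let $H^{k+1}$ be its replacement in Step 2. The following condition is of a type that is standard for variable metric methods [5].

**Proposition 1** *Let Assumption 1 hold, let $H^0\succ0$, and suppose that*

$$(1+\eta_k)^{-1}H^k\preceq H^{k+1}\preceq(1+\eta_k)H^k$$

*with $\eta_k\ge0$ and $\sum_k\eta_k<\infty$. Then the conclusion of Theorem 2 holds, and so does that of Corollary 1 if the $f_i$ are strictly convex.*

*Proof.* Choose any $\lambda^*\in\Lambda^*$, and let $\mathcal L_k$ be the value of (5) at $(x^k,\lambda^k)$ with the matrix $H^k$. The hypothesis also gives $(H^{k+1})^{-1}\preceq(1+\eta_k)(H^k)^{-1}$. Using (9) with $H^k$, (10) with $H^{k+1}$, and (11), we find

$$\mathcal L_{k+1}\le(1+\eta_k)\left(\mathcal L_k-2s^{\mathsf T}e\right)-2s^{\mathsf T}e\le(1+\eta_k)\mathcal L_k-4G(y^k).$$

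Let $P=\prod_k(1+\eta_k)<\infty$. Then $\mathcal L_k\le P\mathcal L_0$ and $H^0\preceq PH^k$, so that

$$\sup_k\|y^k-x^*\|_{H^0}^2\le P^2\mathcal L_0\qquad\text{and}\qquad4\sum_kG(y^k)\le\mathcal L_0+P\mathcal L_0\sum_k\eta_k<\infty .$$

Thus $(y^k)$ is bounded and $G(y^k)\to0$, and the proof ends as in Theorem 2 and Corollary 1. ◇

## 5 Conclusions

For closed, proper, convex problems with primal and dual solutions and no duality gap, the global convergence theorem for ALADIN with constant positive definite matrices follows from the formulas (9) and (10) and one subgradient inequality. Together they bound the iterates and make the Lagrangian gaps summable, after which compactness completes the proof. The same formulas cover matrix updates with summable relative changes.

## References

1. S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. Foundations and Trends in Machine Learning, 3:1–122, 2011.
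2. R.S. Burachik, B.I. Caldwell, C.Y. Kaya, W.M. Moursi, M. Saurette. On the Douglas–Rachford and Peaceman–Rachford algorithms in the presence of uniform monotonicity and the absence of minimizers. arXiv:2201.06661, 2022.
3. K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao. Peaceman–Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807, 2025.
4. P.L. Combettes. The geometry of monotone operator splitting methods. arXiv:2310.08443, 2023.
5. P.L. Combettes, B.C. Vũ. Variable metric quasi-Fejér monotonicity. Nonlinear Analysis, 78:17–31, 2013.
6. D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163, Springer, 2016.
7. X. Du, J. Wang. Distributed consensus optimization with Consensus ALADIN. arXiv:2503.16754, 2025.
8. X. Du, J. Wang, K.H. Johansson, A.I. Rikos. Distributed and decentralized optimization algorithms via Consensus ALADIN. arXiv:2605.20638, 2026.
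9. X. Du, S. Wu, K.H. Johansson, A.I. Rikos. A global convergence analysis of Consensus ALADIN for convex optimization. arXiv:2606.08112, 2026.
10. B. Houska, J. Frasch, M. Diehl. An augmented Lagrangian based algorithm for distributed nonconvex optimization. SIAM Journal on Optimization, 26(2):1101–1127, 2016.
11. B. Houska, Y. Jiang. Distributed optimization and control with ALADIN. In Recent Advances in Model Predictive Control: Theory, Algorithms, and Applications, pp. 135–163, Springer, 2021.
12. B. Houska, D. Kouzoupis, Y. Jiang, M. Diehl. Convex optimization with ALADIN. Optimization Online, preprint 5827, 2017.
13. Y. Jiang, P. Sauerteig, B. Houska, K. Worthmann. Distributed optimization using ALADIN for MPC in smart grids. arXiv:2004.01522, 2020.
14. P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM Journal on Numerical Analysis, 16(6):964–979, 1979.
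15. R.T. Rockafellar. Convex Analysis. Princeton University Press, 1970.
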